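\documentclass{amsart}
\title[Uniform semi-stability of average linkage]{Uniform semi-stability of average linkage hierarchical clustering}
\author{Claude}
\date{Autonomous unpublished manuscript}

\usepackage{amsmath,amssymb,amsthm}

\newtheorem{definition}{Definition}[section]
\newtheorem{prop}[definition]{Proposition}
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{remark}[definition]{Remark}
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{cor}[definition]{Corollary}
\newtheorem{example}[definition]{Example}

\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\one}{\mathbf{1}}
\newcommand{\AL}{\mathfrak{T}^{AL}}

\begin{document}

\begin{abstract}
A hierarchical clustering method is semi-stable if it nearly recovers an ultrametric space from any input close to it. We study this property when perturbations are measured on average, so that a few points may be moved far away. We prove that, for $p\geq 8$, the $L^p$ error of the average linkage dendrogram is at most $Cp$ times the $L^p$ norm of the displacements of the points. The constant $C$ depends neither on the number of points nor on the ultrametric. The factor $p$ is optimal, and no such estimate holds for $p$ near $1$. We also prove that average linkage is semi-stable in the Gromov-Prokhorov sense, and that $m$ arbitrary outliers misplace only $O(m)$ points of a family of separated clusters. Single and complete linkage are not semi-stable in this sense, and neither is any Gromov-Hausdorff stable method.
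\end{abstract}

\maketitle

\tableofcontents

\section{Introduction}

A hierarchical clustering ($HC$) method turns a finite metric space into a dendrogram or, equivalently, into an ultrametric space. The classical methods merge the two nearest clusters again and again. Single linkage ($SL$) measures nearness by the least distance between the clusters, complete linkage ($CL$) by the greatest, and average linkage ($AL$, also called UPGMA) by the mean.

Carlsson and M\'emoli \cite{CM} proved that $SL$ is stable in the Gromov-Hausdorff metric, while $CL$ and $AL$ are not. In practice, however, $SL$ is often avoided because of the chaining effect: a thin trail of points is enough to join two large clusters. Mart\'inez-P\'erez introduced a modification, $SL(\alpha)$, to reduce this effect \cite{MP2}. In \cite{MP} he showed that such modifications lose stability, and that the following weaker property, which he called \emph{semi-stability}, survives.

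\begin{theorem}[{\cite[Section 4]{MP}}]\label{Th: MP}
Let $\mathfrak{T}$ be $SL$, $CL$, $AL$ or $SL(\alpha)$. If finite metric spaces $X_k$ converge to a finite ultrametric space $U$ in the Gromov-Hausdorff metric, then so do the spaces $\mathfrak{T}(X_k)$.
\end{theorem}

This theorem has two limitations. It is not uniform, since the precision required of the data depends on the gaps between the levels of $U$. Moreover, the Gromov-Hausdorff metric does not tolerate a single outlier, so the theorem cannot distinguish the methods which chain from those which do not. The paper \cite{MP} closes by proposing to study stability in other metrics.

The later recovery results for $AL$ that we know of also control every entry of the distance matrix. Gray, Modell, Rubin-Delanchy and Whiteley \cite[Theorem 1]{GMRW} prove that $AL$ does not increase the maximal error, provided that this error is less than half of the shortest branch of the true dendrogram. See also \cite{GM}. Guarantees of a different kind concern cost functions \cite{CKMM} and the cohesion of the clusters \cite{LB}. For corrupted data, the usual course has been to replace the algorithm. Balcan, Liang and Gupta \cite{BLG} show that one wrong distance per point defeats $SL$, $CL$ and $AL$, and they design a robust method, following \cite{BBV}. There are also special procedures to fit trees on average \cite{AC,CDKPT,Y}, and density-based methods which are stable with respect to a measure \cite{RS}.

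We show that $AL$ itself is free of both limitations, once the errors are attributed to points and measured on average. Let $u$ be any ultrametric on a finite probability space, and suppose that the observed distances satisfy
\begin{equation}\label{Eq: noise}
|d(x,y)-u(x,y)|\leq \rho(x)+\rho(y).
\end{equation}
This holds, for instance, if every point $x$ has been moved a distance $\rho(x)$ in some ambient metric space. Our main result, Theorem \ref{Th: main}, states that the ultrametric $v$ which $AL$ computes from $d$ satisfies
\begin{equation}\label{Eq: main}
\|v-u\|_p\leq C\,p\,\|\rho\|_p \qquad\text{for every } p\geq 8,
\end{equation}
where $C$ is an absolute constant. Nothing is assumed about the size, shape or branch lengths of the dendrogram, and the errors may be adversarial. Thus $AL$ is semi-stable, with a uniform linear modulus, for distances of Gromov-Wasserstein type. See Corollary \ref{Cor: GW}.

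The same arguments handle outliers whose distances are completely arbitrary. We prove that $AL$ is semi-stable in the Gromov-Prokhorov sense, with an explicit estimate. See Theorem \ref{Th: outliers} and Corollary \ref{Cor: GP}. We also prove that if the data consist of any number of separated clusters and $m$ outliers, then $AL$ classifies all but $O(m)$ points correctly. See Theorem \ref{Th: separated}. In contrast, $SL$, $CL$ and $SL(\alpha)$ are not semi-stable in the Gromov-Prokhorov sense. In fact, every method with this property is Gromov-Hausdorff unstable. See Proposition \ref{Prop: others}.

The main difficulty is that $AL$ can amplify an error. A cluster formed by mistake may absorb correct points, which then cause further mistakes. We show that the mass affected in this way grows only polynomially as the resolution is refined. This bounds premature merges by a maximal function of $\rho$. Delayed merges are then controlled by a good-$\lambda$ inequality, a technique due to Burkholder and Gundy \cite{BG}.

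The paper is organized as follows.

Section \ref{Section: background} fixes the notation and recalls the distances between metric measure spaces.

Section \ref{Section: AL} describes average linkage and its elementary properties.

In Section \ref{Section: unchaining} we bound premature merges and deduce the result on separated clusters.

In Section \ref{Section: semistable} we bound delayed merges and prove the semi-stability theorems.

Section \ref{Section: unstable} treats the other methods. It also shows that the factor $p$ in \eqref{Eq: main} is optimal, and that \eqref{Eq: main} fails for $p$ near $1$.

Section \ref{Section: discussion} discusses what remains open.

\section{Background and notation}\label{Section: background}

A \emph{weighted space} $(X,d,\mu)$ is a finite set $X$ with a symmetric function $d\colon X\times X\to[0,\infty)$ vanishing on the diagonal and a probability measure $\mu$ of full support. If $d$ is a metric, we speak of a \emph{weighted metric space}. An ordinary finite metric space carries the normalized counting measure.

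An \emph{ultrametric} on $X$ is a symmetric function $u\geq 0$, vanishing on the diagonal, such that $u(x,z)\leq\max\{u(x,y),u(y,z)\}$. We allow $u(x,y)=0$ for $x\neq y$.

\textbf{Notation}: We write $\mu^2=\mu\otimes\mu$ and $s_+=\max\{s,0\}$. The norm $\|\cdot\|_p$ is taken in $L^p(\mu)$ or in $L^p(\mu^2)$, according to the number of variables. For nonempty sets $A,B\subset X$,
\[
\av{f}_A=\frac{1}{\mu(A)}\int_A f\,d\mu,\qquad
\av{F}_{A,B}=\frac{1}{\mu(A)\mu(B)}\int_{A\times B}F\,d\mu^2 .
\]

A \emph{metric measure space} is a complete separable metric space with a Borel probability measure. The \emph{Gromov-Prokhorov distance} between two of them is the infimum of the Prokhorov distance between their measures, over all isometric embeddings into a common metric space.

\begin{prop}[{\cite[Theorem 5]{GPW}}]\label{Prop: GPW}
Metric measure spaces $X_k$ converge to $X$ in the Gromov-Prokhorov distance if and only if, for every $m$, the distance matrix of $m$ independent random points of $X_k$ converges in law to that of $X$.
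\end{prop}

For compact spaces, replacing the Prokhorov distance with the $L^p$ Wasserstein distance gives Sturm's distance $D_p$, see \cite{St}. M\'emoli's \emph{Gromov-Wasserstein distance} is
\[
GW_p(X,Y)=\frac12\inf_\pi\|d_X-d_Y\|_{L^p(\pi\otimes\pi)},
\]
where $\pi$ runs over the couplings of the two measures. It satisfies the triangle inequality, and $GW_p\leq D_p$. See \cite{Me}.

\section{Average linkage hierarchical clustering}\label{Section: AL}

\begin{definition}
A \textbf{run of average linkage} on a weighted space $(X,d,\mu)$ starts from the partition into singletons. While there is more than one block, it chooses distinct blocks $A,B$ minimizing $\av{d}_{A,B}$ and replaces them with $A\cup B$. The number $\av{d}_{A,B}$ is the \textbf{height} of the merge. The sets which are blocks at some step are the \textbf{clusters} of the run.
\end{definition}

Ties may be resolved in any way, and our theorems hold for every run. Any two clusters are nested or disjoint. The heights are nondecreasing, because $\av{d}_{A\cup B,C}$ is a convex combination of $\av{d}_{A,C}$ and $\av{d}_{B,C}$.

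\textbf{Notation}: We fix a run. For $t\in\mathbb{R}$, let $\theta(t)$ be the partition obtained after all merges of height at most $t$. For $x\neq y$, let $v(x,y)$ be the height of the merge which joins $x$ and $y$, and let $v(x,x)=0$. The output is $\AL(X)=(X,v,\mu)$. By the choice of the next merge,
\begin{equation}\label{Eq: apart}
\av{d}_{A,B}>t\qquad\text{for distinct blocks } A,B \text{ of }\theta(t).
\end{equation}

\begin{remark}
This is the usual form of the algorithm. The variant in \cite{CM,MP} merges all tied pairs simultaneously, and the two agree when there are no ties. The distinction matters here: in that variant, one light point exactly halfway between two heavy points joins them at half their distance.
\end{remark}

For a function $f\geq 0$, a cluster $A$ and $x\in A$, let
\[
M_Af(x)=\max\{\av{f}_C : C \text{ is a cluster and } x\in C\subset A\}.
\]
We write $M=M_X$. Given $\rho\colon X\to[0,\infty)$, let $\rho_A^*=(M_A(\rho^7))^{1/7}$ and $\rho^*=\rho_X^*$.

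\begin{lemma}\label{Lemma: maximal}
For every $s>0$ and $p>7$,
\[
\mu\{x\in A: M_Af(x)\geq s\}\leq \frac1s\int_Af\,d\mu,
\qquad
\|\rho^*\|_p\leq\Big(\frac{p}{p-7}\Big)^{1/7}\|\rho\|_p .
\]
\end{lemma}

\begin{proof}
The set in the first inequality is the disjoint union of the maximal clusters $C\subset A$ with $\av{f}_C\geq s$. The second is Doob's maximal inequality \cite{Do} in $L^{p/7}$, for the partitions of the run taken in reverse order.
\end{proof}

The next lemma says that the outliers inside a cluster cannot be far away on average. It uses two standard facts, which are also used in \cite{LB}: the triangle inequality for averages, and the bound on the mean distance inside a cluster.

\begin{lemma}\label{Lemma: far}
Let $d$ be a metric, $t\geq 0$ and $A\in\theta(t)$. Let $S\subset A$ satisfy $\mu(S)<\mu(A)/2$, and let $x\in X$ satisfy $d(x,z)\leq a$ for all $z\in A\setminus S$. Then
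\[
\int_S d(x,z)\,d\mu(z)\leq 2(a+3t)\,\mu(S).
\]
\end{lemma}

\begin{proof}
Call a cluster $C\subset A$ \emph{heavy} if $\mu(C\cap S)\geq\mu(C)/2$. The maximal heavy clusters are disjoint, cover $S$ and have total measure at most $2\mu(S)$. Hence it suffices to show that $\av{d(x,\cdot)}_C\leq a+3t$ for each of them.

Since $A$ is not heavy, $C$ is merged with a cluster $C'\subset A$ at height at most $t$. The union is not heavy, so neither is $C'$. The number $\av{d}_{C',C'}$ is a convex combination of $0$ and the heights of the merges inside $C'$, so it is at most $t$. Therefore $\av{d}_{C',C'\setminus S}\leq 2t$. The triangle inequality gives first $\av{d(x,\cdot)}_{C'}\leq a+2t$, and then $\av{d(x,\cdot)}_{C}\leq a+3t$.
\end{proof}

\section{Unchaining properties of average linkage}\label{Section: unchaining}

In this section we use only one half of \eqref{Eq: noise}:
\begin{equation}\label{Eq: lower}
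d(x,y)\geq u(x,y)-\rho(x)-\rho(y)\qquad\text{for all } x,y\in X.
\end{equation}
The data need not be close to an ultrametric. If $d$ is obtained from any metric $d_0$ by displacements of size $\rho$, then \eqref{Eq: lower} holds for the single linkage ultrametric $u$ of $d_0$.

\begin{theorem}\label{Th: early}
Let $(X,d,\mu)$ be a weighted space, and let $u$ be an ultrametric satisfying \eqref{Eq: lower}. If $t\geq0$, $A\in\theta(t)$ and $x,y\in A$, then
\[
u(x,y)\leq t+40\max\{\rho_A^*(x),\rho_A^*(y)\}.
\]
In particular, $u(x,y)-v(x,y)\leq 40\max\{\rho^*(x),\rho^*(y)\}$ for all $x,y\in X$.
\end{theorem}

\begin{proof}
We may assume that $h:=u(x,y)>t$. Let $X_1=\{z:u(x,z)<h\}$, $X_2=X\setminus X_1$ and $\sigma=h-d$. By the ultrametric inequality, $u\geq h$ on $X_1\times X_2$. Hence
\begin{equation}\label{Eq: cross}
\sigma(z,z')\leq\rho(z)+\rho(z')\qquad\text{for } z\in X_1,\ z'\in X_2 .
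\end{equation}
Put $\Delta_k=(4/3)^k(h-t)$ and $\Pi_k=\theta(h-\Delta_k)$. Thus $\Pi_0=\theta(t)$, and $\Pi_k$ refines $\Pi_{k-1}$. Fix $N$ with $\Delta_N>h$, so that $\Pi_N$ consists of singletons.

For $k=N,N-1,\dots,0$ we will give each block of $\Pi_k$ a \emph{label}, $1$ or $2$, and define a function $w_k\colon X\to[0,\infty)$ such that
\begin{equation}\label{Eq: invariant}
\av{\sigma}_{B,B'}\leq\av{w_k}_B+\av{w_k}_{B'}\qquad\text{if } B,B'\in\Pi_k\text{ have different labels.}
\end{equation}
For $k=N$, give the points of $X_i$ the label $i$ and take $w_N=\rho$. Then \eqref{Eq: invariant} is \eqref{Eq: cross}.

Suppose that this has been done for some $k\geq1$. Define functions $\omega,f,g$ on $X$ by setting, on each block $B\in\Pi_k$,
\[
\omega=\min\{1,\av{w_k}_B/\Delta_k\},\qquad
(f,g)=\begin{cases}(\omega,1)&\text{if $B$ has label 1,}\\ (1,\omega)&\text{if $B$ has label 2.}\end{cases}
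\]
Note that $f+g=1+\omega$. If $C,C'$ are disjoint nonempty unions of blocks of $\Pi_k$, then
\begin{align}
\av{\sigma}_{C,C'}&\leq\Delta_k\big(\av{f}_C+\av{g}_{C'}\big),\label{Eq: sum}\\
\av{\sigma}_{C,C'}&\leq\Delta_k\big(\av{f}_C\av{f}_{C'}+\av{g}_C\av{g}_{C'}\big).\label{Eq: product}
\end{align}
By averaging, it is enough to check this for two distinct blocks. In that case each right side either is at least $\Delta_k$, and \eqref{Eq: apart} applies, or equals $\av{w_k}_C+\av{w_k}_{C'}$ with different labels, and \eqref{Eq: invariant} applies.

By a \emph{$k$-cluster} we mean a block of $\Pi_k$ or a cluster created at a height in $(h-\Delta_k,h-\Delta_{k-1}]$. It is a union of blocks of $\Pi_k$ and lies in a block of $\Pi_{k-1}$. If $C$ and $C'$ are merged at such a height, then
\begin{equation}\label{Eq: window}
\av{\sigma}_{C,C'}\geq\Delta_{k-1}=\tfrac34\Delta_k .
\end{equation}
A $k$-cluster $C$ has \emph{type 1} if $\av{f}_C<3/8$ and \emph{type 2} if $\av{g}_C<3/8$. It cannot have both types. If it has neither, we call it \emph{ambiguous}. Let $\Omega_k$ be the union of the ambiguous $k$-clusters. Label each block of $\Pi_{k-1}$ by its type, or by $1$ if it is ambiguous, and let
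\begin{equation}\label{Eq: w}
w_{k-1}=w_k+\tfrac58\Delta_k\one_{\Omega_k}.
\end{equation}

\emph{Claim 1. If $z\notin\Omega_k$, then the blocks of $\Pi_k$ and $\Pi_{k-1}$ containing $z$ have the same label.}

Every $k$-cluster containing $z$ has a type. For the block of $\Pi_k$, this type equals the label. Suppose that a $k$-cluster $C$ of type 1 is merged with $C'$ to form a $k$-cluster. By \eqref{Eq: sum} and \eqref{Eq: window}, $\av{g}_{C'}>3/8$. Also $\av{g}_C>5/8$. Hence $C\cup C'$ does not have type 2. The argument for type 2 is symmetric. Thus the type is constant along the chain of $k$-clusters containing $z$.

\emph{Claim 2. Inequality \eqref{Eq: invariant} holds for $k-1$.}

Let $B\in\Pi_{k-1}$ have label 1. It is a disjoint union of maximal ambiguous $k$-clusters and of blocks of $\Pi_k$ disjoint from $\Omega_k$. On the latter, $f=\omega$ by Claim 1. For an ambiguous cluster $C$,
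\[
\av{f}_C=1+\av{\omega}_C-\av{g}_C\leq\av{\omega}_C+\tfrac58 .
\]
Therefore $\Delta_k\av{f}_B\leq\av{w_{k-1}}_B$. In the same way, $\Delta_k\av{g}_{B'}\leq\av{w_{k-1}}_{B'}$ if $B'\in\Pi_{k-1}$ has label 2. Now \eqref{Eq: sum} proves the claim, and the construction is complete.

\emph{Claim 3. Every ambiguous $k$-cluster $C$ satisfies $\av{w_k}_C\geq c\Delta_k$, where $c=(\sqrt{39}-5)/8$.}

Let $s_C=(\av{f}_C,\av{g}_C)\in\mathbb{R}^2$. We first check that $|s_C|^2\geq3/4$ for every $k$-cluster. This is clear for the blocks of $\Pi_k$. If $C$ and $C'$ are merged to form a $k$-cluster, then $s_C\cdot s_{C'}\geq3/4$ by \eqref{Eq: product} and \eqref{Eq: window}. Since $s_{C\cup C'}$ is a convex combination of $s_C$ and $s_{C'}$, the bound follows by induction, on expanding the square.

If $C$ is ambiguous, both coordinates of $s_C$ are at least $3/8$, and their sum is $1+\av{\omega}_C$. Hence
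\[
\tfrac34\leq|s_C|^2\leq\big(\tfrac38\big)^2+\big(\tfrac58+\av{\omega}_C\big)^2 .
\]
This gives $\av{\omega}_C\geq c$, and the claim follows.

The points $x$ and $y$ have different labels in $\Pi_N$ and lie in the same block of $\Pi_0$. By Claim 1, one of them belongs to an ambiguous $k$-cluster $C\subset A$ for some $k\geq1$. For $k\leq j\leq N$, let
\[
m_j=\mu(C\cap\Omega_j)/\mu(C),
\]
so that $m_k=1$. The set $C\cap\Omega_j$ is a disjoint union of ambiguous $j$-clusters. Indeed, for $j=k$ it is $C$, and for $j>k$ every $j$-cluster is contained in $C$ or disjoint from it. By Claim 3, \eqref{Eq: w} and H\"older's inequality,
\begin{equation}\label{Eq: recursion}
c\,\Delta_jm_j\leq\frac1{\mu(C)}\int_{C\cap\Omega_j}w_j\,d\mu
\leq\av{\rho^7}_C^{1/7}m_j^{6/7}+\frac58\sum_{i=j+1}^N\Delta_im_i .
\end{equation}
Choose $j\in\{k,\dots,N\}$ maximizing $\Delta_j^7m_j$. Then $m_j>0$, and
\[
\sum_{i>j}\Delta_im_i\leq\Delta_jm_j\sum_{r\geq1}\Big(\frac34\Big)^{6r}=\frac{729}{3367}\,\Delta_jm_j .
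\]
Since $c-\frac58\cdot\frac{729}{3367}>\frac1{50}$, inequality \eqref{Eq: recursion} gives
\[
\tfrac43(h-t)\leq\Delta_km_k^{1/7}\leq\Delta_jm_j^{1/7}\leq50\,\av{\rho^7}_C^{1/7}.
\]
The cluster $C\subset A$ contains $x$ or $y$, so the theorem follows.
\end{proof}

\begin{cor}\label{Cor: radius}
Assume \eqref{Eq: lower}. Let $t\geq0$, $\delta>0$ and $x\in A\in\theta(t)$ with $\rho^*(x)\leq\delta$. Then
$\av{(u(x,\cdot)-t)_+}_A\leq47\delta$.
\end{cor}

\begin{proof}
We have $\av{\rho^7}_A\leq\delta^7$. By Theorem \ref{Th: early} and Lemma \ref{Lemma: maximal}, the average in the statement is at most
\[
40\av{\max\{\delta,\rho_A^*\}}_A\leq40\Big(\delta+\int_\delta^\infty(\delta/s)^7\,ds\Big)\leq47\delta .\qedhere
\]
\end{proof}

We can now show that outliers cannot chain clusters together or tear them apart, except on a set of comparable mass.

\begin{theorem}\label{Th: separated}
Let $(X,d,\mu)$ be a weighted metric space and $0\leq a<b$. Let $Y_1,\dots,Y_m$ be subsets of diameter at most $a$, with $d\geq b$ on $Y_i\times Y_j$ for $i\neq j$. Let $Y$ be their union. Then there is a set $G\subset Y$ with
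\[
\mu(X\setminus G)\leq\Big(\frac{80\,b}{b-a}\Big)^8\mu(X\setminus Y)
\]
such that two points of $G$ lie in the same block of $\theta(\frac{a+b}2)$ if and only if they lie in the same $Y_i$.
\end{theorem}

\begin{proof}
Let $\tau=(b-a)/(80b)$ and $t=(a+b)/2$, so that $b-t=t-a=40b\tau$. Let $u=0$ on each $Y_i\times Y_i$, and let $u=b$ on all other pairs of distinct points. Put $\chi=\one_{X\setminus Y}$. Then \eqref{Eq: lower} holds with $\rho=b\chi$. The set $G=\{M\chi\leq\tau^8\}$ is contained in $Y$, and it has the required measure by Lemma \ref{Lemma: maximal}.

Let $x\in G\cap Y_i$, let $A$ be its block in $\theta(t)$, and let $S=A\setminus Y_i$. For $z\in S$, Theorem \ref{Th: early} gives $\max\{M_A\chi(x),M_A\chi(z)\}\geq\tau^7$. Since $M_A\chi(x)\leq\tau^8$, we get $M_A\chi(z)\geq\tau^7$. Hence $S\cap G=\emptyset$, which proves one implication. Moreover, by Lemma \ref{Lemma: maximal},
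\[
\mu(S)\leq\tau^{-7}\mu(A\setminus Y)\leq\tau\mu(A).
\]

Suppose that another block $B$ also meets $G\cap Y_i$, and let $S'=B\setminus Y_i$. Then $\mu(S')\leq\tau\mu(B)$. For $z\in A$ and $z'\in B$,
\[
d(z,z')\leq a+d(x,z)\one_S(z)+d(x,z')\one_{S'}(z').
\]
Applying Lemma \ref{Lemma: far} to $A$ and to $B$, we obtain
\[
\av{d}_{A,B}\leq a+4\tau(a+3t)\leq a+16b\tau<t .
\]
This contradicts \eqref{Eq: apart}.
\end{proof}

\section{Semi-stability of average linkage}\label{Section: semistable}

Delayed merges admit no pointwise bound like Theorem \ref{Th: early}, as Example \ref{Ex: p} will show. We prove instead that long delays affect few pairs.

\begin{lemma}\label{Lemma: late}
Let $u$ be an ultrametric on $X$, and let $G\subset X$, $\kappa>0$ and $0<H\leq\infty$. Suppose that
\begin{equation}\label{Eq: kappa}
\av{(u-t)_+}_{A,B}+\big(\av{d-u}_{A,B}\big)_+\leq\kappa
\end{equation}
whenever $t<H$ and $A,B$ are distinct blocks of $\theta(t)$ containing points $x\in A\cap G$ and $y\in B\cap G$ with $u(x,y)\leq t$. Then the function $E=\min\{v,H\}-u$ satisfies
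\[
\mu^2\{E>\lambda+18\kappa\}\leq\tfrac18\,\mu^2\{E>\lambda\}+2\mu(X\setminus G)\qquad\text{for all }\lambda\geq0 .
\]
\end{lemma}

\begin{proof}
Consider two clusters $A_0,B_0$ which are merged at height $T$, and let $t=\min\{T,H\}-\lambda-2\kappa$. Since $t<T$, both clusters are unions of blocks of $\theta(t)$. On $A_0\times B_0$ we have
\[
E>\lambda+18\kappa\iff u<t-16\kappa,\qquad E>\lambda\iff u<t+2\kappa .
\]
Let $A\subset A_0$ and $B\subset B_0$ be blocks of $\theta(t)$ such that $A\times B$ contains a pair of $G\times G$ with $E>\lambda+18\kappa$. Then \eqref{Eq: kappa} applies. Using also \eqref{Eq: apart},
\[
\av{(t-u)_+}_{A,B}=\av{(u-t)_+}_{A,B}+t-\av{u}_{A,B}\leq\av{(u-t)_+}_{A,B}+\av{d-u}_{A,B}\leq\kappa .
\]
By Markov's inequality, $u<t-16\kappa$ on at most $1/16$ of the measure of $A\times B$. Since $\av{(u-t)_+}_{A,B}\leq\kappa$, we also have $u<t+2\kappa$ on at least half of it. Consequently,
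\[
\mu^2\big(\{E>\lambda+18\kappa\}\cap(G\times G)\cap(A\times B)\big)\leq\tfrac18\,\mu^2\big(\{E>\lambda\}\cap(A\times B)\big).
\]
For the remaining pairs of blocks $A\subset A_0$, $B\subset B_0$, the left side is zero. Now sum over all these pairs and over all merges, in both orders. The products $A_0\times B_0$ partition the complement of the diagonal, and $E=0$ on the diagonal. Finally, the complement of $G\times G$ has measure at most $2\mu(X\setminus G)$.
\end{proof}

\begin{theorem}\label{Th: main}
Let $(X,d,\mu)$ be a weighted space. Let $u$ be an ultrametric on $X$, and let $\rho\colon X\to[0,\infty)$ satisfy $|d(x,y)-u(x,y)|\leq\rho(x)+\rho(y)$ for all $x,y$. Then, for every run of average linkage and every $7<p<\infty$,
\[
\|v-u\|_p\leq C_p\|\rho\|_p,\qquad C_p=2500\,p\,\Big(\frac p{p-7}\Big)^{1/7}.
\]
In particular, $C_p\leq3400\,p$ for $p\geq8$.
\end{theorem}

\begin{proof}
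Let $\delta>0$, $G=\{\rho^*\leq\delta\}$ and $H=\infty$. Let $t,A,B,x,y$ be as in Lemma \ref{Lemma: late}. Since $u(x,y)\leq t$, the ultrametric inequality gives
\begin{equation}\label{Eq: split}
(u(z,z')-t)_+\leq(u(x,z)-t)_++(u(y,z')-t)_+ .
\end{equation}
By Corollary \ref{Cor: radius}, $\av{(u-t)_+}_{A,B}\leq94\delta$. Also $\av{d-u}_{A,B}\leq\av{\rho}_A+\av{\rho}_B\leq2\delta$. Thus \eqref{Eq: kappa} holds with $\kappa=96\delta$.

Given $\lambda>0$, take $\delta=\lambda/(1728p)$. For $E=v-u$, the lemma yields
\[
\mu^2\{E>(1+1/p)\lambda\}\leq\tfrac18\,\mu^2\{E>\lambda\}+2\mu\{1728\,p\,\rho^*>\lambda\}.
\]
Multiplying by $p\lambda^{p-1}$ and integrating in $\lambda$,
\[
(1+1/p)^{-p}\|E_+\|_p^p\leq\tfrac18\|E_+\|_p^p+2(1728\,p)^p\|\rho^*\|_p^p .
\]
Since $(1+1/p)^{-p}-\frac18>\frac13-\frac18>\frac15$, we obtain $\|E_+\|_p\leq10^{1/p}\cdot1728\,p\,\|\rho^*\|_p$. By Theorem \ref{Th: early}, $\|(u-v)_+\|_p\leq80\|\rho^*\|_p$. Hence $\|v-u\|_p\leq2500\,p\,\|\rho^*\|_p$, and Lemma \ref{Lemma: maximal} completes the proof.
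\end{proof}

\begin{cor}\label{Cor: GW}
For every weighted metric space $X$, every compact ultrametric measure space $U$ and every $7<p<\infty$,
\[
GW_p(\AL(X),U)\leq(2+C_p/2)\,D_p(X,U).
\]
If both spaces have diameter at most $1$, then also
\[
GW_1(\AL(X),U)\leq(2+C_8/2)\,D_1(X,U)^{1/8}.
\]
\end{cor}

\begin{proof}
Embed $X$ and $U$ in a common metric space. For $x\in X$, let $\varphi(x)$ be a nearest point of $U$, at distance $\rho(x)$, and let $u(x,y)=d_U(\varphi(x),\varphi(y))$. Then \eqref{Eq: noise} holds, and $\|\rho\|_p$ is at most the $L^p$ Wasserstein distance between the two measures. By Theorem \ref{Th: main}, $\|v-d\|_p\leq(C_p+2)\|\rho\|_p$. Taking the infimum over the embeddings,
\[
GW_p(\AL(X),X)\leq(1+C_p/2)D_p(X,U).
\]
Now add $GW_p(X,U)\leq D_p(X,U)$.

In the second case $|d-u|\leq1$, so we may replace $\rho$ with $\min\{\rho,1\}$. Then $\|\rho\|_8\leq\|\rho\|_1^{1/8}$. We conclude in the same way, using $\|v-d\|_1\leq\|v-d\|_8$ and $D_1(X,U)\leq1$.
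\end{proof}

Next we drop every assumption on the distances from the outliers.

\begin{theorem}\label{Th: outliers}
There is an absolute constant $K$ with the following property. Let $(X,d,\mu)$ be a weighted metric space, and let $Y\subset X$ satisfy $\mu(X\setminus Y)\leq\varepsilon$. Let $\delta>0$, and let $u$ be an ultrametric on $Y$ with $|d-u|\leq\delta$ on $Y\times Y$. Then, for every $H>0$ and every integer $j\geq1$,
\[
\mu^2\big\{(x,y)\in Y\times Y:|\min\{v,H\}-\min\{u,H\}|>Kj\delta\big\}\leq8^{-j}+5\varepsilon(H/\delta)^7 .
\]
\end{theorem}

\begin{proof}
Take $K=18\cdot6000$. We may assume that $H>K\delta$, since otherwise the set is empty. Define an ultrametric $\hat u$ on $X$ by $\hat u=\min\{u,2H\}$ on $Y\times Y$ and $\hat u=2H$ on all other pairs of distinct points. It satisfies \eqref{Eq: lower} with $\rho=\delta+2H\one_{X\setminus Y}$. Let
\[
G=\{M\one_{X\setminus Y}\leq(\delta/H)^7\}.
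\]
Then $G\subset Y$, $\mu(X\setminus G)\leq\varepsilon(H/\delta)^7$, and $\rho^*\leq3\delta$ on $G$. By Theorem \ref{Th: early},
\begin{equation}\label{Eq: early outliers}
\min\{u,H\}-\min\{v,H\}\leq120\delta\qquad\text{on } G\times G .
\end{equation}

\emph{Claim. Condition \eqref{Eq: kappa} holds for $\hat u$ with $\kappa=6000\delta$.}

Let $t,A,B,x,y$ be as in Lemma \ref{Lemma: late}. By Corollary \ref{Cor: radius} and \eqref{Eq: split}, we have $\av{(\hat u-t)_+}_{A,B}\leq282\delta$. Let
\[
S=\{z\in A:\hat u(x,z)=2H\},\qquad S'=\{z'\in B:\hat u(y,z')=2H\}.
\]
Since $t<H$, Corollary \ref{Cor: radius} also gives $\mu(S)/\mu(A)\leq141\delta/H<1/2$. On $A\setminus S$ we have $d(x,\cdot)\leq3H$. By Lemma \ref{Lemma: far}, $\int_Sd(x,\cdot)\,d\mu\leq12H\mu(S)$. The same bounds hold for $y$, $B$ and $S'$.

If $z\in A\setminus S$ and $z'\in B\setminus S'$, then $\hat u(z,z')<2H$, and so $d(z,z')\leq\hat u(z,z')+\delta$. For the other pairs in $A\times B$, the triangle inequality and $d(x,y)\leq2H$ give
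\[
d(z,z')\leq8H+d(x,z)\one_S(z)+d(y,z')\one_{S'}(z').
\]
Hence $\av{d-\hat u}_{A,B}\leq\delta+(8H+12H)\cdot282\delta/H=5641\delta$, which proves the claim.

Let $E=\min\{v,H\}-\hat u$. Applying Lemma \ref{Lemma: late} $j$ times,
\[
\mu^2\{E>Kj\delta\}\leq8^{-j}+\tfrac{16}7\,\mu(X\setminus G).
\]
On $Y\times Y$, the function $\min\{v,H\}-\min\{u,H\}$ equals $E$ wherever it is positive. By \eqref{Eq: early outliers}, it is less than $-Kj\delta$ on a set of measure at most $2\mu(X\setminus G)$. The theorem follows.
\end{proof}

\begin{definition}
A $HC$ method $\mathfrak{T}$ is \textbf{semi-stable in the Gromov-Prokhorov sense} if, whenever finite metric spaces $X_k$ converge to an ultrametric measure space $U$ in the Gromov-Prokhorov distance, the spaces $\mathfrak{T}(X_k)$ also converge to $U$.
\end{definition}

\begin{cor}\label{Cor: GP}
$\AL$ is semi-stable in the Gromov-Prokhorov sense. This holds also for weighted inputs, and the limit may be unbounded.
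\end{cor}

\begin{proof}
Let $(X_k,d_k,\mu_k)\to U$, and let $v_k$ be the output on $X_k$. Embed $X_k$ and $U$ in a common space so that the Prokhorov distance is less than $\varepsilon_k$, where $\varepsilon_k\to0$. The set $Y_k$ of points of $X_k$ at distance less than $\varepsilon_k$ from $U$ has measure at least $1-\varepsilon_k$. Assigning to each of them a point of $U$ within that distance, we obtain an ultrametric $u_k$ on $Y_k$ with $|d_k-u_k|\leq2\varepsilon_k$. For fixed $\delta,H,j$, Theorem \ref{Th: outliers} gives
\[
\limsup_{k\to\infty}\mu_k^2\big\{|\min\{v_k,H\}-\min\{d_k,H\}|>(Kj+1)\delta\big\}\leq8^{-j}.
\]
Since $j$ and $\delta$ are arbitrary, $\min\{v_k,H\}-\min\{d_k,H\}\to0$ in probability for every $H$. By Proposition \ref{Prop: GPW} the laws of the $d_k$ are tight, so $v_k-d_k\to0$ in probability. Thus the random distance matrices of $v_k$ and $d_k$ have the same limits in law, and Proposition \ref{Prop: GPW} gives the result.
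\end{proof}

\section{Instability of HC methods}\label{Section: unstable}

Of the four methods in Theorem \ref{Th: MP}, only $AL$ satisfies Corollary \ref{Cor: GP}.

\begin{prop}\label{Prop: others}
A $HC$ method which is semi-stable in the Gromov-Prokhorov sense is Gromov-Hausdorff discontinuous at every three-point space with three different distances. Moreover, $SL$, $CL$ and $SL(\alpha)$, $\alpha\geq1$, are not semi-stable in the Gromov-Prokhorov sense.
\end{prop}

\begin{proof}
Let $X$ be such a space. The ultrametric space $\mathfrak{T}(X)$ has at most two nonzero distances, so some distance $D=d(x_1,x_2)>0$ does not occur in it. Form $X_k$ by replacing each of $x_1,x_2$ with $k$ copies at mutual distance $1/k$. Then $X_k\to X$ in the Gromov-Hausdorff metric. In the Gromov-Prokhorov distance, $X_k$ converges to two points of equal mass at distance $D$. If $\mathfrak{T}$ is semi-stable, some distances in $\mathfrak{T}(X_k)$ tend to $D$. Hence $\mathfrak{T}(X_k)$ does not converge to $\mathfrak{T}(X)$ in the Gromov-Hausdorff metric.

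For large $k$, the methods $SL$ and $CL$ first merge the copies and then act as they do on $X$. So no distances in their outputs tend to $D$. The method $SL(\alpha)$ agrees with $SL$ on $X$ and on $X_k$. Indeed, whenever $SL$ joins two blocks at height $R$, one of the blocks together with a point of the other has diameter at most $R$. This simplex of the Rips complex satisfies the unchaining condition of \cite{MP2}.
\end{proof}

We turn to the limits of Theorem \ref{Th: main}.

\begin{example}\label{Ex: p}
For $p\geq2$, the constant $C_p$ cannot be replaced by a number smaller than $p/4$.

Let $X=\{0,1\}^m\times\{0,1\}$, and think of a point as a word with a colour. Let $u$ be $m$ minus the length of the longest common prefix of the two words. Let $d=u$ for points of the same colour and $d=u+2$ otherwise. Then $d$ is a metric, and \eqref{Eq: noise} holds with $\rho=1$.

For $0\leq j\leq m$, the blocks of $\theta(j)$ are the sets with a given colour and a given prefix of length $m-j$. To see this, assume it for some $j<m$. Two blocks with the same colour, whose prefixes differ only in the last letter, are at average distance $j+1$. Two blocks with the same prefix are at average distance $2+\sum_{i=1}^j(1-2^{-i})=j+1+2^{-j}$. All other pairs are at distance at least $j+2$. This proves the statement for $j+1$.

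Hence $v-u>m$ on the pairs with equal words and different colours, which have measure $2^{-m-1}$. For $m=\lceil p\rceil$ we get $\|v-u\|_p\geq m\,2^{-(m+1)/p}\geq p/4$.
\end{example}

\begin{example}\label{Ex: pairs}
The norm $\|\rho\|_p$ cannot be replaced by $\|d-u\|_p$. The following is a version of the example in \cite[Section 2.2]{BLG}.

On $\{1,\dots,n\}\times\{0,1\}$, let $u=2$ for distinct points with the same second coordinate and $u=3$ for points with different ones. Let $d=u$, except that $d((i,0),(i,1))=1$ for all $i$. Then $\|d-u\|_p\to0$ as $n\to\infty$. However, $AL$ merges these $n$ pairs first and joins everything else at height $5/2$. Thus $|v-u|\geq1/2$ off the diagonal.
\end{example}

Finally, the amplification of errors which is bounded in \eqref{Eq: recursion} does occur.

\begin{prop}\label{Prop: small p}
For $1\leq p\leq1.02$, the inequality of Theorem \ref{Th: main} does not hold with any constant, even for weighted metric spaces.
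\end{prop}

\begin{proof}
We use similarities $\sigma=h-d$ and $\sigma_0=h-u$ between distinct points, so that a run merges a pair of greatest average similarity. For a large constant $h$, the function $d$ is a metric. Given a cluster $C$ other than the whole space, let $s(C)$ be the similarity at which it is merged into a larger cluster.

We construct a sequence of spaces $W=W^1\sqcup W^2$, each with functions $\sigma,\sigma_0,\rho$ and a run, such that:
\begin{itemize}
\item[a)] $\mu(W^1)=4/7$ and $|\sigma(z,z')-\sigma_0(z,z')|\leq\rho(z)+\rho(z')$;
\item[b)] $h-\sigma_0$ defines an ultrametric for large $h$, with $\sigma_0=0$ on $W^1\times W^2$, $\sigma_0\geq18$ within $W^1$ and $\sigma_0\geq24$ within $W^2$;
\item[c)] $s(C)\mu(C)\geq\max\{18\mu(C\cap W^1),24\mu(C\cap W^2)\}$ for every cluster $C\neq W$.
\end{itemize}
Adding c) for the two clusters of the last merge shows that every merge has similarity at least $72/7$. Therefore $u-v\geq72/7$ on $W^1\times W^2$, and it suffices to make $\|\rho\|_p$ tend to zero. The first space has two points, with $\sigma=24$, $\sigma_0=0$ and $\rho=12$.

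Given $W$, take two copies $F$ and $J$ with total masses $35$ and $21$. Multiply $\sigma,\sigma_0,\rho$ by $4$ on $F$ and by $7/3$ on $J$. Add three points $x,y,y'$ with masses $80,45,15$ and with $\rho=0$. The two parts of the new space are $F^1\cup J^1\cup\{x\}$ and $F^2\cup J^2\cup\{y,y'\}$, of masses $112$ and $84$. On the new pairs, let $\sigma=\sigma_0$ be zero between the two parts, and otherwise equal to
\[
\begin{array}{lll}
72\ \text{ on } F^1\times\{x\}, &\quad& 42\ \text{ on }(F^1\cup\{x\})\times J^1,\\[2pt]
96\ \text{ on } F^2\times\{y\}, && 56\ \text{ on } J^2\times\{y'\},\\[2pt]
29\ \text{ on }(F^2\cup\{y\})\times(J^2\cup\{y'\}).
\end{array}
\]
After dividing all masses by $196$, conditions a) and b) hold.

The merges inside $F$ and $J$ have similarity at least $288/7$ and $24$, respectively. We add four merges:
\[
\begin{array}{c|cccc}
\text{new cluster}&P=F\cup\{y\}&Q=J\cup\{y'\}&R=P\cup\{x\}&R\cup Q\\ \hline
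\text{similarity}&288/7&24&18&16\\
\text{masses in the two parts}&(20,60)&(12,24)&(100,60)&(112,84)
\end{array}
\]
Perform all merges in order of decreasing similarity. In case of equality, the old ones go first and keep their order.

Let us check that this is a run. By c), a proper subcluster $C$ of $F$ or $J$ has average similarity at most $s(C)$ with every point outside that copy. So it never belongs to a better pair than the one being merged. Among $F,J,x,y,y'$, all average similarities are at most $288/7$. Among $P,J,x,y'$, the pairs $(J,x)$ and $(J,y')$ have similarity $24$, and the others have at most $87/4$. Among $P,Q,x$, the pairs $(P,x)$ and $(P,Q)$ have similarity $18$, and $(Q,x)$ has $14$. Thus we have a run.

Condition c) is inherited by the proper subclusters of $F$ and $J$, since the similarities were multiplied by factors greater than $1$. For $F,J,x,y,y',P,Q,R$ it is read off from the table.

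Each step multiplies $\|\rho\|_p^p$ by
\[
\frac{35\cdot4^p+21\,(7/3)^p}{196}.
\]
This factor increases with $p$ and is less than $0.99$ for $p=1.02$. Hence $\|\rho\|_p\to0$.
\end{proof}

\begin{remark}
The ties in this construction are not essential. Adding $i\eta$ to the distance between the points joined at step $i$ makes the given run the only one, and $\eta>0$ may be arbitrarily small.
\end{remark}

\section{Discussion}\label{Section: discussion}

Which linkage is the reliable one depends on how errors are measured. If every point is accurate, single linkage has the best stability. If only most points are accurate, a method must give up Gromov-Hausdorff stability in order to recover an ultrametric. Average linkage does recover it, with bounds which do not deteriorate as the sample grows and without any added unchaining condition. Together with \cite{BLG}, our results separate two kinds of corruption: $AL$ tolerates a small proportion of wrong points, but not always a small proportion of wrong distances.

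We have not determined the exact range of exponents in Theorem \ref{Th: main}. The linear estimate holds for $7<p<\infty$, and it fails for $p\leq1.02$ and for $p=\infty$. For $1.02<p\leq7$ we obtain only H\"older estimates on spaces of bounded diameter, as in Corollary \ref{Cor: GW}. The least squares case $p=2$ is the most interesting one left open. The numerical constants are large, and we have made no attempt to optimize them.

\end{document}
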